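# The Price of Not Learning the Dynamics in Dynamics Adapted Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning when demonstrations come from a source domain and the agent acts in a target domain with different dynamics. DYNAIL (Liu et al., 2023) learns the log-ratio of the two transition kernels instead of the kernels themselves. We ask whether a simple ratio is enough when the kernels are arbitrary. Suppose that the log-ratio plus the expert's log-policy lies in a known finite class $\mathcal F$. The goal is to minimize the trajectory divergence from the expert, up to a factor $K>1$ and an additive error $\xi$, against the policies in a class $\Pi$ whose state distributions are at most $\kappa$ times the expert's. For horizon $H$, we prove that the minimax number of demonstrations is

$$\widetilde\Theta\left(\frac{\log(|\Pi||\mathcal F|)}{\xi}\Big(\kappa H+\kappa^{\frac K{K-1}}H^{\frac1{K-1}}\Big)\right).$$

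Every factor above one is therefore attainable with polynomially many demonstrations, regardless of the number of states, but the factor one is not. The upper bound uses a single critic that is fined whenever it raises a change-detection alarm on a demonstration. Learners that see only isolated transitions lose a factor $\Omega(H)$.

## 1 Introduction

Imitation Learning (IL) replaces reward design with demonstrations, which are often recorded under dynamics $M'$ that differ from the agent's dynamics $M$. A popular response is to estimate only the discrepancy

$$\Phi(s,a,s')=\log M'(s'\mid s,a)-\log M(s'\mid s,a).$$

Eysenbach et al. (2021) obtain $\Phi$ as the difference between the logits of two domain classifiers, one on $(s,a,s')$ and one on $(s,a)$. Liu et al. (2023) bring this device to IL. They derive DYNAIL from the reverse KL divergence between agent and expert trajectories, and argue that it scales because it fits no transition model. The idea is appealing, since a broken joint is much easier to describe than a robot.

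However, both optimal classifiers contain the ratio of the expert's and the agent's occupancy measures. That ratio depends on the full dynamics and can be complicated even when $\Phi$ is simple. The analysis of Liu et al. assumes exact classifiers, so it leaves a basic question open:

*If only the shift is simple, how well can the trajectory divergence be minimized, and from how many demonstrations?*

For an illustration, consider a wheel that always slips in the target domain and slips half the time in the source domain. The friction may have changed at every step. Alternatively, one early change may have left the tire in a different condition, after which the two domains behave identically. The divergence is of order $H$ in the first case and constant in the second. If the learner cannot decode the tire's condition from the state, isolated transitions look the same in both cases. Trajectories help, but we will see that a system can stretch a short run of real changes into a longer apparent one. The amount of stretching that can go unnoticed determines the answer.

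### 1.1 Main contributions

- (**Algorithm**) We give an adversarial objective, Alarm-Penalized Imitation Learning (APIL, Algorithm 1). It uses no transition model, no occupancy-ratio class and no resets to intermediate states.

- (**Theoretical guarantees**) For every $K>1$, APIL attains factor $K$ with the number of demonstrations in the abstract (Theorem 4.1). Only the comparator policy must be covered by the expert. The main tool is a change-of-measure inequality for Markov chains that remains useful when trajectory likelihood ratios are exponentially large.

- (**Lower bounds**) The dependence on $\kappa$, $H$, $\xi$ and the class sizes is optimal up to logarithms (Theorem 4.2). With isolated transitions, no constant factor is possible (Theorem 4.3).

### 1.2 Related work

**Dynamics adaptation in IL and RL.** The guarantees of Eysenbach et al. (2021) and Liu et al. (2023) take the discrepancy as known exactly. Finite-sample results use other information. Qu et al. (2024) work in tabular MDPs, and Goel et al. (2026) observe expert states in the target domain and allow the agent to stop. Liu, Wei & Zimmert (2026) study trajectory reverse KL in policy distillation, using a bound on trajectory likelihood ratios in their action-feedback setting. We allow the dynamics to differ, and we bound only one-step ratios and state marginals.

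**Conditional two-sample testing.** Lee et al. (2024), building on Shah & Peters (2020), show that equality of conditional distributions cannot be tested from independent pairs without further assumptions. One of their remedies is to estimate the marginal density ratio. Theorem 4.3 is in the spirit of their impossibility result. Theorems 4.1 and 4.2 determine how far trajectories can replace that remedy.

**Divergence estimation and change detection.** Our objective descends from the variational bounds of Donsker & Varadhan (1975) and Nguyen et al. (2010). McAllester & Stratos (2020) show that distribution-free lower confidence bounds on KL divergence from $N$ samples are $O(\log N)$. Markov structure and coverage let us pass this barrier. Our alarm is the CUSUM rule of Page (1954). The principle that rare false alarms force a detector to consume information is due to Lorden (1971) and Lai (1998).

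**Lower bounds with large state spaces.** We borrow the technique of hiding a latent state among many observations from offline RL (Foster et al., 2022; Jia et al., 2024). Jia et al. show that trajectories give no worst-case advantage over transitions for policy evaluation under value realizability. In our problem they reduce the factor from $\Omega(H)$ to any constant above one.

## 2 Background and Problem Setting

### 2.1 Markov Decision Process and Imitation Learning

We use finite state and action spaces and a fixed horizon $H$. The state includes the time step. Both domains have the same initial distribution, and a trajectory is $\tau=(s_0,a_0,\dots,s_H)$.

Let $Q$ be the trajectory law of a Markov expert $\pi_{\exp}$ in the source domain $M'$. Let $P_\pi$ be the law of a policy $\pi$ in the target domain $M$. Our objective is

$$J(\pi)=\mathbb D(P_\pi\,\|\,Q)=\mathbb E_{P_\pi}\sum_{t<H}\Big[\mathbb D\big(\pi(\cdot|s_t)\,\|\,\pi_{\exp}(\cdot|s_t)\big)+\mathbb D\big(M(\cdot|s_t,a_t)\,\|\,M'(\cdot|s_t,a_t)\big)\Big].\tag{1}$$

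This is Equation (7) of Liu et al. (2023), with the expert's true law in place of its fitted model. The second term is their discrepancy regularizer.

The learner receives $N$ independent demonstrations from $Q$. It may also run episodes in the target domain from the initial distribution.

### 2.2 Simple Shifts between Unknown Dynamics

**Assumption 1.** *The learner knows a finite class $\Pi$ of Markov policies, a finite class $\mathcal F$ of functions $f(s,a,s')\in(-\infty,+\infty]$, and a number $B\ge1$ such that:*

1. *$\pi(a|s)e^{-f(s,a,s')}\le B$ everywhere, for all $\pi\in\Pi$ and $f\in\mathcal F$;*
2. *some $f^*\in\mathcal F$ satisfies $M(s'|s,a)=e^{-f^*(s,a,s')}\pi_{\exp}(a|s)M'(s'|s,a)$ everywhere.*

Thus $f^*=\log\pi_{\exp}+\Phi$, and $-J$ is the entropy-regularized target return for the reward $f^*$. The assumption is a quantitative form of the support condition of Liu et al. It also requires the expert to give every action positive probability, as maximum entropy experts do. No class is assumed to contain $M$, $M'$, a value function or an occupancy ratio.

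**Definition 2.1.** *A policy $\pi$ is $\kappa$-covered if $P_\pi(s_t=s)\le\kappa\,Q(s_t=s)$ for all $t$ and $s$.*

Given $K>1$, $\kappa\ge1$ and $\xi>0$, we seek $\widehat\pi$ such that

$$J(\widehat\pi)\le KJ(\pi)+\xi\qquad\text{for every $\kappa$-covered }\pi\in\Pi.\tag{2}$$

## 3 Our Algorithm

### 3.1 Divergence estimation with false alarms

Fix a pair $(\pi,f)$. For a window $[t,u)$ of a trajectory, define

$$W_{t,u}=\prod_{j=t}^{u-1}\pi(a_j|s_j)e^{-f(s_j,a_j,s_{j+1})},\qquad Y_t=W_{0,t}^{1/K},\qquad \overline Y=\max_{t\le H}Y_t.$$

Empty products equal one. For $f=f^*$ we have $W_{0,H}=dP_\pi/dQ$, and hence $J(\pi)=K\,\mathbb E_{P_\pi}\log Y_H$.

A wrong critic $f$ may exaggerate the divergence. The usual safeguard is to check that $\mathbb E_QW_{0,H}=1$, which can require exponentially many demonstrations. We instead check how often the critic reports a large ratio on some window of a demonstration.

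Call $[t,u)$ an **alarm** if $W_{t,u}\ge\Lambda$, and let $\mathcal E$ be the event that the trajectory contains an alarm. This can be checked in one pass by the CUSUM recursion. We charge the critic

$$G=\min\{Y_H,\theta\}+\big(\min\{\overline Y,\theta\}-y_0\big)_++R\,\mathbf 1_{\mathcal E}.\tag{3}$$

**Choosing the parameters.** Put

$$\alpha=\min\{1,K-1\},\qquad c_K=\frac{K-1}{8K^2},\qquad y_0=\Big(\frac{16B}{c_K(K-1)}\Big)^{1/(K-1)},$$

and $R(x)=y_0x+2\kappa(x+H\log x)$. Let $\theta$ be the least number $\theta\ge y_0$ satisfying

$$c_K\theta^K\ge32B^2H\,R(\theta).\tag{4}$$

Set $R=R(\theta)$, $\Lambda=\theta^K/B$ and $\nu=\alpha/(8R)$. These choices imply

$$y_0^K>2,\qquad \Lambda>4B,\qquad R\ge3\theta,\qquad 0\le G\le2R.\tag{5}$$

The intuition for Equation (4) is as follows. An alarm claims about $K\log\theta$ nats of divergence. The true critic raises one on at most about $H\theta^{-K}$ of the demonstrations. Starting windows from the agent's states can inflate this rate by $\kappa$, so an alarm certifies only $\log(\theta^K/\kappa H)$ nats. The claim and the certificate differ by a factor $K$ when $\theta^{K-1}=\kappa H$.

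### 3.2 Alarm-Penalized Imitation Learning

Given target rollouts $\tau^\pi_1,\dots,\tau^\pi_n$ and demonstrations $\tau_1,\dots,\tau_N$, define

$$\widehat{\mathcal L}(\pi,f)=\frac Kn\sum_{i=1}^n\log\Big(Y_H(\tau_i^\pi)+\frac1N\Big)+\frac K{\nu N}\sum_{j=1}^N\log\Big(1-\nu\big(G(\tau_j)-1\big)\Big).\tag{6}$$

All logarithms are finite by Equation (5).

**Algorithm 1** Alarm-Penalized Imitation Learning (APIL)

> **Input:** demonstrations, classes $\Pi$ and $\mathcal F$, parameters $K,\kappa,B,n$.
> 1. For each $\pi\in\Pi$, collect $n$ target episodes.
> 2. Train the critic: $U(\pi)=\max_{f\in\mathcal F}\widehat{\mathcal L}(\pi,f)$.
> 3. **Return** $\widehat\pi\in\arg\min_{\pi\in\Pi}U(\pi)$.

## 4 Theoretical Analysis

The score $U$ is an upper estimate of $J$ for every policy, and it is within a factor $K$ of $J$ for covered policies. All proofs are in Appendix A.

**Theorem 4.1.** *Under Assumption 1, let $\iota=\log(4|\Pi||\mathcal F|/\delta)$ and*

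$$\mathrm{err}=\frac{16KR\,\iota}{\alpha N}+\big(H\log B+K\log(2N)\big)\sqrt{\frac{\iota}{2n}}.$$

*With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies $U(\pi)\ge J(\pi)-\mathrm{err}$, and every $\kappa$-covered $\pi\in\Pi$ satisfies*

$$U(\pi)\le KJ(\pi)+\mathrm{err}\qquad\text{and}\qquad J(\widehat\pi)\le KJ(\pi)+2\,\mathrm{err}.$$

*Moreover,*

$$R=O_{K,B}\Big(\kappa H\log(e\kappa H)+\kappa^{\frac K{K-1}}H^{\frac1{K-1}}\Big).$$

Thus Equation (2) holds with $N=O_K(R\iota/\xi)$ demonstrations and polynomially many rollouts per policy.

In the lower bounds, the learner may be randomized, may explore adaptively, and may output any policy, including a history-dependent one.

**Theorem 4.2.** *For each $K>1$ there are constants $C,c>0$ with the following property. Let $\kappa\ge32$, $H\ge C\log^2(\kappa H)$, $\xi\in(0,1]$ and $d\in\mathbb N$, and fix any finite budget of target episodes. Suppose that*

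$$N\le\frac{c\,d}{\xi}\left(\kappa H+\frac{\kappa^{\frac K{K-1}}H^{\frac1{K-1}}}{\log^{\frac{2K}{K-1}}(\kappa H)}\right).$$

*Then there are classes with $\log(|\Pi||\mathcal F|)\le Cd\log\log(\kappa H)$, and a family of two-action instances satisfying Assumption 1 with $B=4$, such that every learner violates Equation (2) with probability at least $2/3$ on some instance.*

**Remark 4.1.** *For $K=2$, the optimal cost is $\kappa^2H\log(|\Pi||\mathcal F|)/\xi$ up to logarithms. For $K<2$, it is superlinear in $H$ even when $\kappa$ is constant. A factor-one learner is a factor-$K$ learner for every $K$, so no polynomial in $\kappa$, $H$, $1/\xi$ and $\log(|\Pi||\mathcal F|)$ suffices for factor one. The proof charges the learner only for the second term of Equation (1), so the lower bound also applies to minimizing the discrepancy regularizer alone.*

A *transition learner* receives only one triple $(s_t,a_t,s_{t+1})$ from each episode, at a time it chooses beforehand. Each episode is either a new demonstration or a new target rollout of a policy it chooses.

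**Theorem 4.3.** *For every $H\ge5$ and every finite budget of transitions, there is a family satisfying Assumption 1 with $|\Pi|=|\mathcal F|=16$ and $B=4$ such that:*

- *each instance has a $32$-covered policy $\pi\in\Pi$ with $J(\pi)=5\log2$;*
- *every transition learner has $J(\widehat\pi)\ge(H-4)/7$ with probability at least $2/3$ on some instance.*

**Remark 4.2.** *The population losses of DYNAIL's discriminator and classifiers depend only on the laws of single transitions. Theorem 4.3 shows that a simple shift cannot by itself justify learning from such data. On the same instances, APIL with $K=2$ reaches $J(\widehat\pi)=O(1)$ with $O(H\log H)$ demonstrations.*

## 5 Hard Environments

We now describe the environments used in the lower bounds.

**Common setup.** There are two actions, and the expert is uniform everywhere. An episode starts in each of $d$ copies of a gadget with probability $\mu/d$, and otherwise in an absorbing sink. A gadget has three stages:

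1. An *entrance*, which may lead to the sink. In the target domain it is passed with probability $\zeta$.
2. A sequence of $r$ deterministic *selection steps*, whose actions spell the name of an arm in $\{0,1\}^r$.
3. The selected *arm*, which emits one symbol at each of the remaining $h$ steps.

Actions matter only during selection. Copy $j$ has one good arm $v_j$, and its other arms are bad. The policy $\pi_v$ spells $v_j$ in copy $j$ and is uniform elsewhere. We take $\Pi=\{\pi_v\}$, where $v=(v_1,\dots,v_d)$ ranges over all $2^{rd}$ choices.

Each state has a *label* recording the time, the copy, the position in the gadget and the last symbol. An arm state also has a *register* $z\in\{0,1\}^m$, initially the all-ones string $\mathbf 1$. The register is unchanged unless stated otherwise. Section A.3 hides it inside a large, fully observed state space.

A **fresh** step emits $1$ in the target domain and a fair bit in the source domain. It contributes $\log2$ to the second term of Equation (1). A **replay** step emits a coordinate of $z$ in both domains and contributes nothing.

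**Recycling environment.** The entrance is one step, passed with probability $\zeta$ in the target and $1/2$ in the source. Bad arms have only fresh steps. The good arm begins with $m$ fresh steps, the $i$-th of which writes its bit to $z_i$. It then repeats the following block of length $\ell=k+m$ as often as it fits.

- Take $k$ fresh steps. After a $0$, redraw $z$ uniformly from $\{0,1\}^m$. After a $1$, keep $z$ if $z=\mathbf 1$, and otherwise redraw it uniformly from $\{0,1\}^m\setminus\{\mathbf 1\}$.
- Replay $z_1,\dots,z_m$.

Any remaining steps are fresh. Each block has only $k$ shifted steps but appears to have $k+m$.

**Rare environment.** The entrance consists of $q$ fresh steps, and any $0$ leads to the sink, so $\zeta=1$. Bad arms have only fresh steps. The good arm always emits $1$ in both domains.

**Echo environment.** There is no entrance, and $m=1$. In every arm, even-numbered steps emit a blank in both domains. In bad arms, all odd-numbered steps are fresh. In the good arm, the first step is fresh and stores its bit, and later odd-numbered steps replay it.

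**The critic class.** Given the emitted symbol, register updates are the same in both domains. Assumption 1 therefore holds with $B=4$ and $\mathcal F=\{f_v\}$, where $e^{-f_v}$ equals:

- $4$ on a fresh $1$, and $0$ on a fresh $0$;
- $4\zeta$ on passing the recycling entrance, and $4(1-\zeta)$ on failing it;
- $2$ on every other transition.

These functions depend only on labels.

## 6 Conclusion and future work

A simple shift between arbitrary dynamics is enough to minimize the trajectory divergence within any factor $K>1$. The price is a power $K/(K-1)$ of the coverage coefficient, and no learner can avoid it.

Our results concern the number of demonstrations. APIL enumerates $\Pi$, and we have not evaluated it experimentally. Reducing its computation and its number of rollouts is a natural next step. It would also be useful to quantify the benefit of a limited number of resets, since restarting the target domain from demonstrated states would expose our replay steps.

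## A Proofs

### A.1 Facts about KL divergence and martingales

We use two standard facts. First, the Donsker–Varadhan inequality and $\log x\le x-1$ give, for every positive function $V$,

$$\mathbb E_P\log V\le\mathbb D(P\,\|\,Q)+\mathbb E_QV-1.\tag{7}$$

Second, Ville's inequality says that a nonnegative martingale started at $x_0$ reaches level $x$ with probability at most $x_0/x$.

Let $\mathcal H_t$ be the history up to and including $s_t$. For $f=f^*$ and every $\pi\in\Pi$, the process $(W_{t,u})_{u\ge t}$ is a $Q$-martingale started at one, because

$$\sum_{a,s'}\pi_{\exp}(a|s)M'(s'|s,a)\,\pi(a|s)e^{-f^*(s,a,s')}=\sum_{a,s'}\pi(a|s)M(s'|s,a)=1.$$

### A.2 Proof of Theorem 4.1

The first lemma shows that any critic pays for exaggerating the divergence by more than a factor $K$.

**Lemma A.1** (Change of measure). *For every $f\in\mathcal F$, every $\kappa$-covered $\pi\in\Pi$ and every $\epsilon>0$,*

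$$\mathbb E_{P_\pi}\log(Y_H+\epsilon)\le J(\pi)+\mathbb E_Q[G-1]+\epsilon.$$

*Proof.* Let $A_t$ be the largest number of pairwise disjoint alarms inside $[t,H)$. It is nonincreasing in $t$ and depends only on the trajectory from $s_t$ onward. Also $A_H=0$ and $\mathcal E=\{A_0\ge1\}$.

**Step 1: cutting the trajectory.** Set $u_0=H$. As long as $[0,u_i)$ contains an alarm, let $u_{i+1}$ be the largest left endpoint of such an alarm. Maximality gives $W_{u_{i+1}+1,u_i}<\Lambda$, so $W_{u_{i+1},u_i}\le B\Lambda=\theta^K$.

Suppose the procedure stops at $t=u_j$. Then $Y_t\le\theta$ and $j\le A_t$, so $Y_H\le Y_t\theta^{A_t}$.

Let $\sigma_y$ be the first time at which $Y$ is at least $y$. For $y\le Y_t$ we have $\sigma_y\le t$, and hence $A_{\sigma_y}\ge A_t$. Outside $\mathcal E$ we have $Y_H\le\theta$. Together these give

$$Y_H\le\min\{Y_H,\theta\}+y_0\theta^{A_0}\mathbf 1_{\mathcal E}+\int_{y_0}^{\theta}\mathbf 1\{\overline Y\ge y\}\,\theta^{A_{\sigma_y}}\,dy.\tag{8}$$

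**Step 2: compensating for alarms.** For a state $s$ at time $t$, define

$$\phi(s)=Q(A_t\ge1\mid s_t=s),\qquad \beta(s)=Q(A_t\ge1,\ A_{t+1}=0\mid s_t=s),$$

where $\beta$ is needed only for $t<H$. Put

$$\Gamma_{t,u}=\sum_{j=t}^{u-1}\big(2\theta\beta(s_j)+2\phi(s_{j+1})\log\theta\big)\ge0.$$

We claim that

$$\mathbb E_Q\big[\theta^{A_t}e^{-\Gamma_{t,H}}\mid\mathcal H_t\big]\le1.\tag{9}$$

This is clear for $t=H$. Fix $t<H$ and assume it at all later times. Let $T$ be the smallest right endpoint of an alarm inside $[t,H)$, with $T=H$ if there is none. Then $T>t$ is a stopping time, and $\{A_t\ge1\}$ is determined by $\mathcal H_T$. In a disjoint family of alarms inside $[t,H)$, all but the first start at or after $T$. Thus

$$A_t\le\mathbf 1\{A_t\ge1\}+A_T.\tag{10}$$

For $u\ge t$, let $Z_u=Q(A_t\ge1,\ A_u=0\mid\mathcal H_u)$, so that $Z_t=0$. The event $\{A_t\ge1,A_{u+1}=0\}$ is the disjoint union of $\{A_t\ge1,A_u=0\}$ and $\{A_u\ge1,A_{u+1}=0\}$. By the Markov property,

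$$\mathbb E_Q[Z_{u+1}\mid\mathcal H_u]=Z_u+\beta(s_u).$$

Since $1+x+y\le(1+x)e^y$ for $x,y\ge0$, the process

$$X_u=(1+2\theta Z_u)\exp\Big(-2\theta\sum_{j=t}^{u-1}\beta(s_j)\Big)$$

is a supermartingale with $X_t=1$.

On $\{A_t\ge1\}$ we have $Z_T=1-\phi(s_T)$. For $x\in[0,1]$,

$$\theta\le\big(1+2\theta(1-x)\big)\theta^{2x},$$

as one sees by treating $x\le1/2$ and $x>1/2$ separately. It follows that $\theta^{\mathbf 1\{A_t\ge1\}}e^{-\Gamma_{t,T}}\le X_T$ on every trajectory. Equation (10), the induction hypothesis at $T$ and optional stopping now prove Equation (9).

Equation (9) extends to stopping times by splitting on their values. Applying it at $T$, defined with $t=0$, and using Equation (10) gives

$$\mathbb E_Q[\theta^{A_0}\mathbf 1_{\mathcal E}e^{-\Gamma_{0,H}}]\le\theta\,Q(\mathcal E).$$

Applying it also at each $\sigma_y$ in Equation (8), we obtain

$$\mathbb E_Q[Y_He^{-\Gamma_{0,H}}]\le\mathbb E_Q\min\{Y_H,\theta\}+y_0\theta\,Q(\mathcal E)+\mathbb E_Q\big(\min\{\overline Y,\theta\}-y_0\big)_+.\tag{11}$$

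**Step 3: using coverage.** The events $\{A_j\ge1,A_{j+1}=0\}$ partition $\mathcal E$, so $\sum_j\mathbb E_Q\beta(s_j)=Q(\mathcal E)$. Also $\mathbb E_Q\phi(s_j)\le Q(\mathcal E)$ for each $j$. Because $\Gamma_{0,H}$ is a sum of nonnegative functions of single states, Definition 2.1 gives

$$\mathbb E_{P_\pi}\Gamma_{0,H}\le2\kappa(\theta+H\log\theta)\,Q(\mathcal E).\tag{12}$$

Apply Equation (7) to $V=(Y_H+\epsilon)e^{-\Gamma_{0,H}}$, and insert Equations (11) and (12). The coefficients of $Q(\mathcal E)$ add up to $R$, which proves the lemma. □

The second lemma shows that the true critic can afford the penalty.

**Lemma A.2** (The true critic). *For $f=f^*$ and every $\pi\in\Pi$,*

$$\mathbb E_Q\big[(1-\nu(G-1))^{-1}\big]\le1.$$

*Proof.* Let $g=G-1$. Since $|\nu g|\le1/4$, we have $(1-\nu g)^{-1}\le1+\nu g+2\nu^2g^2$. It suffices to show that $\mathbb E_Q[g+2\nu g^2]\le0$.

Write $g=g_1+g_2$, where $g_1=\min\{Y_H,\theta\}-1$ and $0\le g_2\le2R$. Using $4\nu g_2\le1$,

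$$g+2\nu g^2\le g_1+4\nu g_1^2+2g_2.$$

Let $\psi(y)=(y^K-1)/K-(y-1)$ for $y\ge0$. We have

$$\psi(y)\ge\frac{\alpha(y-1)^2}{2\max\{1,y\}}.$$

For $K\le2$ this follows from Taylor's theorem and $\psi''(z)\ge\alpha/\max\{1,z\}$. For $K>2$ it follows because $\psi(y)$ is nondecreasing in $K$.

Since $(y-1)^2/y$ increases on $[1,\infty)$, we also have $g_1^2\le\theta(Y_H-1)^2/\max\{1,Y_H\}$. As $\nu\le\alpha/(24\theta)$, this gives $4\nu g_1^2\le\psi(Y_H)/2$. Finally, $g_1\le(W_{0,H}-1)/K-\psi(Y_H)$ and $\mathbb E_QW_{0,H}=1$. Hence

$$\mathbb E_Q[g+2\nu g^2]\le-\tfrac12\mathbb E_Q\psi(Y_H)+2\,\mathbb E_Qg_2.\tag{13}$$

Let $\sigma$ be the first time $W_{0,t}$ leaves $[1/2,2]$, with $\sigma=\infty$ if it never does. Put $p=Q(\sigma\le H)$. We compare each term of Equation (13) with $p$.

**The negative term.** The function $x\mapsto\psi(x^{1/K})$ is convex, has minimum zero at $1$, and has second derivative $(K-1)K^{-2}x^{1/K-2}$. By Taylor's theorem, its values at $1/2$ and $2$ are at least $c_K$. Conditional Jensen's inequality at $\sigma$ gives

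$$\mathbb E_Q\psi(Y_H)\ge c_Kp.$$

**The running maximum.** On $\{\sigma\le H\}$ we have $W_{0,\sigma}\le2B$. Since $y_0^K>2$, Ville's inequality after $\sigma$ gives $Q(\overline Y\ge y)\le2Bp\,y^{-K}$ for $y\ge y_0$. Therefore

$$\mathbb E_Q(\overline Y-y_0)_+\le\frac{2Bp}{(K-1)y_0^{K-1}}=\frac{c_Kp}8.$$

**The alarm.** A window ending at or before $\sigma$ has product at most $4B<\Lambda$. So $\mathcal E$ requires $W_{t,u}\ge\Lambda/(4B)$ for some $\sigma\le t<u\le H$. By Ville's inequality, a union bound over $t$ and Equation (4),

$$R\,Q(\mathcal E)\le\frac{4B^2HR\,p}{\theta^K}\le\frac{c_Kp}8.$$

Thus $\mathbb E_Qg_2\le c_Kp/4$, and the right side of Equation (13) is nonpositive. □

*Proof of Theorem 4.1.* For a pair $(\pi,f)$, let $\Sigma=\sum_j\log(1-\nu(G(\tau_j)-1))$. Independence gives

$$\mathbb Ee^{\Sigma}=(1-\nu\,\mathbb E_Q[G-1])^N\le e^{-N\nu\,\mathbb E_Q[G-1]}.$$

For $f=f^*$, Lemma A.2 gives $\mathbb Ee^{-\Sigma}\le1$. By Markov's inequality, each of the following fails with probability at most $e^{-\iota}$:

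$$\Sigma\le-N\nu\,\mathbb E_Q[G-1]+\iota\quad(\text{any }f),\qquad\qquad \Sigma\ge-\iota\quad(f=f^*).$$

The variable $K\log(Y_H+1/N)$ lies in an interval of length $H\log B+K\log(2N)$. By Hoeffding's inequality, its empirical mean is within the second term of $\mathrm{err}$ of its expectation, except with probability $2e^{-\iota}$. A union bound makes all these statements hold with probability at least $1-\delta$.

On this event, $K\,\mathbb E_{P_\pi}\log(Y_H+1/N)\ge J(\pi)$ for $f=f^*$, so

$$U(\pi)\ge\widehat{\mathcal L}(\pi,f^*)\ge J(\pi)-\mathrm{err}.$$

If $\pi$ is $\kappa$-covered, apply Lemma A.1 with $\epsilon=1/N$. The terms $K\,\mathbb E_Q[G-1]$ cancel, and $K/N\le K\iota/(\nu N)$. Hence $\widehat{\mathcal L}(\pi,f)\le KJ(\pi)+\mathrm{err}$ for every $f$. The bound on $J(\widehat\pi)$ follows from $U(\widehat\pi)\le U(\pi)$.

It remains to bound $R$. Let

$$x=C'\max\{(\kappa H)^{1/(K-1)},\ H\log(e\kappa H)\}.$$

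If $C'$ is large enough in terms of $K$ and $B$, then $x\ge y_0$ and $H\log x\le x$, so $R(x)\le(y_0+4)\kappa x$. Also $x^K\ge(C')^{K-1}\kappa Hx$, so $x$ satisfies Equation (4) for large $C'$. Thus $\theta\le x$ and $R\le(y_0+4)\kappa x$. □

### A.3 Proofs of Theorems 4.2 and 4.3

**Hiding the register.** For each arm label $\lambda$, take a map $\chi_\lambda$ from $2^mI$ tags to $\{0,1\}^m$ that assigns exactly $I$ tags to each value. The actual state is $(\lambda,i)$, and its register is $\chi_\lambda(i)$. A transition first draws the next label and register as in Section 5. It then draws a uniform tag with that register value.

Both domains use the same maps. This preserves transition ratios, coverage and $J(\pi_v)$. An instance is a pair $(v,\chi)$, and the classes $\Pi,\mathcal F$ do not depend on it.

**Lemma A.3** (Finding the good arms). *Suppose that each bad arm has $h_0$ fresh steps. Suppose also that, for every $v$ and $j$, replacing the good arm of copy $j$ by a bad arm:*

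- *does not change the law of the labels and actions observed in the target domain;*
- *changes the law of those observed in the source domain by at most $2^{-r}$ in total variation.*

*If $I$ is large enough in terms of $r$ and the data budget, then every learner has an instance on which, with probability at least $2/3$,*

$$J(\widehat\pi)\ge\mu\zeta h_0\,(1-9\cdot2^{-r})\log2.$$

*Proof.* Draw $v$ and all the maps $\chi_\lambda$ independently and uniformly. Let $n_0$ bound the total number of states observed.

Condition on all previously observed labels and tags, their registers, and the current label and register. The current tag repeats a tag seen at that label with probability at most $n_0/I$. Otherwise, by symmetry, it is uniform among the unseen tags. The same two statements hold for independent uniform tags.

The two experiments can therefore be coupled with failure probability at most $2n_0^2/I$, which is at most $2^{-r}$ for large $I$. Up to this error, the learner sees only labels, actions and independent randomness.

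Let $\widehat p_j$ be the probability that $\widehat\pi$ selects $v_j$, given that it passes the entrance of copy $j$. Tags play no role in this probability, because they occur only after selection. With independent tags and all arms of copy $j$ bad, the data are independent of $v_j$, so $\mathbb E\widehat p_j=2^{-r}$. Adding the two total variation errors gives $\mathbb E\widehat p_j\le3\cdot2^{-r}$ in the real experiment.

By Markov's inequality, $d^{-1}\sum_j\widehat p_j\le9\cdot2^{-r}$ with probability at least $2/3$. The same therefore holds for some fixed $(v,\chi)$. Counting only fresh steps in bad arms in the chain rule for KL divergence gives

$$J(\widehat\pi)\ge\frac{\mu\zeta}d\sum_j(1-\widehat p_j)\,h_0\log2.\qquad\square$$

*Proof of Theorem 4.2.* We prove a lower bound for each of the two terms. Using the environment for the larger term then proves the theorem.

**The term $\kappa^{K/(K-1)}H^{1/(K-1)}$.** Use the recycling environment with $\mu=\xi$ and

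$$L=\Big\lceil\tfrac K{K-1}\log_2(\kappa H)\Big\rceil,\qquad r=\lceil\log_2(18L)\rceil,\qquad \zeta=\frac{32KL}H,$$

$$m=\Big\lfloor\log_2\frac{\kappa}{\zeta2^{r+2}}\Big\rfloor,\qquad k=\Big\lfloor\frac{m-1}{K-1}\Big\rfloor,\qquad h=H-1-r.$$

For $C$ large enough, the hypothesis on $H$ ensures that $\zeta\le1$, $k\ge1$, $h\ge H/2$ and $K(r+2L)\le h/(4L)$. The definitions give $\ell\le L$, $Kk\le\ell-1$ and $\ell\ge(m-1)K/(K-1)$. Consequently,

$$\frac{Kk}\ell\le1-\frac1L,\qquad 2^\ell\ge c'\Big(\frac{\kappa H}{L^2}\Big)^{K/(K-1)},\tag{14}$$

where $c'>0$ depends only on $K$.

*Coverage.* In the target domain, the register is always $\mathbf 1$ and every emitted bit is $1$. In the source domain, the register of the good arm is uniform after the first $m$ steps, because both update rules preserve the uniform law. So at every time, conditional on entering this arm, the target's label and register have source probability at least $2^{-m-1}$.

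The occupancy ratio of $\pi_v$ is therefore at most $\zeta2^{m+r+2}\le\kappa$ in the selection stage and the arms. It is at most $2$ elsewhere. Hence $\pi_v$ is $\kappa$-covered.

*Indistinguishability.* Good and bad arms emit the same symbols in the target domain. In the source domain, write the output of the good arm as $u_0,x_1,u_1,x_2,u_2,\dots$. Here $u_0$ consists of the first $m$ bits, and $x_i$ and $u_i$ are the fresh and replayed parts of block $i$.

The word $u_0$, each $x_i$ and the final fresh bits are uniform given the past. Given the past, $u_i$ is:

- uniform on $\{0,1\}^m$ if $x_i\ne\mathbf 1$;
- equal to $\mathbf 1$ if $x_i=\mathbf 1$ and $u_{i-1}=\mathbf 1$;
- uniform on $\{0,1\}^m\setminus\{\mathbf 1\}$ if $x_i=\mathbf 1$ and $u_{i-1}\ne\mathbf 1$.

Couple this output with independent fair bits, block by block. Under fair bits, the second case has probability $2^{-k-m}$. The third has probability at most $2^{-k}$ and costs total variation $2^{-m}$. So the coupling first fails at any given block with probability at most $2^{1-\ell}$. There are at most $H/2$ blocks, and the total variation is at most $H2^{-\ell}$.

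A demonstration enters this arm with probability $\mu2^{-r-1}/d$. Lemma A.3 therefore applies whenever

$$N\le\frac{d\,2^\ell}{\xi H}.$$

By Equation (14), this covers the required range of $N$.

*The gap.* The entrance costs at most $\log2$. Each selection step and each fresh step costs $\pi_v$ exactly $\log2$. Thus

$$J(\pi_v)\le\mu\big(1+\zeta(r+2L)+\zeta hk/\ell\big)\log2.$$

Lemma A.3 gives $J(\widehat\pi)\ge\mu\zeta h(1-\frac1{2L})\log2$ with probability at least $2/3$. On that event,

$$\frac{J(\widehat\pi)-KJ(\pi_v)}{\mu\log2}\ge\frac{\zeta h}{2L}-K-K\zeta(r+2L)\ge\frac{\zeta H}{8L}-K=3K.$$

Since $\mu=\xi$, this violates Equation (2).

**The term $\kappa H$.** Use the rare environment with $r=4$, $q=\lfloor\log_2\kappa\rfloor-4$, $\mu=8\xi/H$ and $h=H-q-4$. The occupancy ratio of $\pi_v$ is at most $2^{q+4}\le\kappa$, and $J(\pi_v)=\mu(q+4)\log2$.

All arms emit the same symbols in the target domain. A demonstration reaches the good arm of a given copy with probability $\mu2^{-q-4}/d$. So Lemma A.3 applies if $N\le d2^q/\mu$, and in particular if $N\le d\kappa H/(256\xi)$. For $C$ large enough, it gives

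$$J(\widehat\pi)-KJ(\pi_v)\ge\mu\Big(\frac{7h}{16}-K(q+4)\Big)\log2\ge\frac{\mu H}4\log2>\xi$$

with probability at least $2/3$. □

*Proof of Theorem 4.3.* Use the echo environment with $d=\mu=\zeta=1$ and $r=4$. The policy $\pi_v$ pays for four selection steps and one fresh step, so $J(\pi_v)=5\log2$. Its occupancy ratio is at most $2^5$.

The labels of a single transition in an arm contain at most one emitted bit. In good and bad arms alike, that bit is $1$ in the target domain and fair in the source domain. Replacing the good arm by a bad one therefore leaves the law of a transition learner's labels and actions unchanged.

Lemma A.3 applies with $h_0=\lceil(H-4)/2\rceil$. With probability at least $2/3$ on some instance,

$$J(\widehat\pi)\ge\frac7{32}(H-4)\log2\ge\frac{H-4}7.\qquad\square$$
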